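\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Conf}{\boldsymbol\Upsilon}
\newcommand{\cyl}{\mathcal{FC}^\infty_b(\mathcal D)}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sine}{\mathsf{sine}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\spec}{spec}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}[lem]{\bf Remark}

\begin{document}
\title[Spectral gaps of stationary point processes]{Absence of a Spectral Gap for Stationary Point Processes on the Line}
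\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{interacting Brownian motions, infinite Dyson Brownian motion, spectral gap, rate of convergence}

\begin{abstract}
We prove that, for every stationary non-empty point process of finite intensity on $\R$, no closed extension of the gradient form has a spectral gap. If the extension is translation invariant and irreducible, the variance of a smooth, local, square-integrable linear statistic with non-zero mean cannot decay as fast as $t^{-2-\varepsilon}$. The infinite Dyson Brownian motion with $\beta=2$ attains $t^{-2}$. We also characterise the closable point processes of constant intensity on $\R$ that have a gap, and construct stationary point processes with a gap in every dimension $d\ge2$.
\end{abstract}

\maketitle

\section*{}
A point process $\mu$ on $\R^d$ determines a gradient form on the space of configurations. When this form is closable, it describes infinitely many unlabelled Brownian particles interacting so as to keep $\mu$ reversible, see \cite{Osa96}. For $\mu=\sine_\beta$ the formal equation of motion is
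\begin{align}\tag{DBM}
\diff X_t^i=\frac\beta2\sum_{j\neq i}\frac{\diff t}{X_t^i-X_t^j}+\diff B_t^i ,
\end{align}
the infinite version of Dyson's Brownian motion \cite{Dys62,Osa12}. Convergence to equilibrium was proved in \cite{OO23,Suz22} for $\beta=2$. The form of $\sine_\beta$ is now known to be closable and irreducible for all $\beta>0$ (\cite[Thm.~1.5]{AS26a}, \cite[Cor.~1.3]{AS26b}).

This article concerns the speed of convergence. Suzuki \cite{Suz24} showed that the form of $\sine_2$ has no spectral gap. His proof covers processes of constant intensity whose linear statistics fluctuate sufficiently, and he suggested looking for a gap among processes with smaller fluctuations. In the plane such an example exists: the Ginibre process is stationary and has a gap \cite{Suz26} (see also \cite{Cha26} for finitely many particles).

We show that on the line stationarity rules out a gap, whatever the size of the fluctuations, and we find the best possible polynomial exponent of relaxation for linear statistics. We then describe the processes of constant intensity on $\R$ that do have a gap. Finally, we show that $d=1$ is the only dimension in which stationarity is an obstruction.

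\subsection*{List of Notation}
\begin{itemize}
\item $\D=\mathcal C_c^\infty(\R^d)$, real-valued; $\hat u(k)=\int u(x)e^{-2\pi\ii kx}\diff x$ when $d=1$;
\item $\mathcal C_b^\infty$: smooth functions that are bounded together with all their derivatives;
\item $\Conf$: the locally finite point measures on $\R^d$, with the vague topology; sums and products over $x\in\gamma$ count multiplicity;
\item $\mu$: a probability measure on $\Conf$ with locally finite intensity measure; $\EE$, $\Var$ and $\|\cdot\|$ are its expectation, variance and $L^2$-norm;
\item $\tau_a\gamma=\sum_{x\in\gamma}\delta_{x+a}$ and $S_aU=U\circ\tau_a$: the translations;
\item $u^*(\gamma)=\sum_{x\in\gamma}u(x)$: the linear statistic of $u$;
\item $\cyl$: the cylinder functions $U=\Phi(u_1^*,\dots,u_k^*)$, with $u_i\in\D$, $\Phi\in\mathcal C_b^\infty(\R^k)$;
\item $\nabla_xU=\sum_i\partial_i\Phi(u_1^*,\dots,u_k^*)\nabla u_i(x)$: the derivative in the position of $x\in\gamma$;
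\item $\Gamma(U,V)=\sum_{x\in\gamma}\nabla_xU\cdot\nabla_xV$ and $\E(U,V)=\frac12\EE\,\Gamma(U,V)$, written $\Gamma(U)$ and $\E(U)$ on the diagonal.
\end{itemize}

A \emph{closed extension} $(\E,\F)$ is a closed non-negative symmetric form on $L^2(\mu)$ that extends $(\E,\cyl)$. It need not be Markovian. We write $A\ge0$ for its self-adjoint operator and $T_t=e^{-tA}$. Note that $T_t1=1$. The extension is \emph{irreducible} if only constants have zero energy, and \emph{translation invariant} if every $S_a$ preserves $\F$ and $\E$. It has a \emph{spectral gap} if $\lambda\Var(U)\le\E(U)$ on $\F$ for some $\lambda>0$. We call $\mu$ \emph{closable} if a closed extension exists. The smallest one is the \emph{closure} $(\E,\F_0)$.

We say that $\mu$ has \emph{constant intensity} $\rho\in(0,\infty)$ if its intensity measure is $\rho\diff x$. Throughout, \emph{stationary} means that $\mu$ is invariant under all $\tau_a$, has finite intensity $\rho$, and gives no mass to the empty configuration. The closure is then translation invariant.

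\begin{thm}\label{t:1}
Let $\mu$ be stationary on $\R$ and let $(\E,\F)$ be any closed extension. Then
\[
\inf_{U\in\F,\ \Var(U)>0}\frac{\E(U)}{\Var(U)}=0 .
\]
Moreover, $0$ belongs to the essential spectrum of $A$, and $\sup_{|U|\le1}\Var(T_tU)=1$ for all $t\ge0$. If the closure is irreducible, then the spectrum of the closure is $[0,\infty)$.
\end{thm}

There is thus no rate of convergence that is uniform over bounded observables. The next result limits the rate for a single observable.

\begin{thm}\label{t:2}
Let $\mu$ be stationary on $\R$ and let $(\E,\F)$ be a translation invariant irreducible closed extension. If $u\in\D$, $\int u\diff x\ne0$ and $u^*\in L^2(\mu)$, then
\begin{equation}\label{e:rate}
\int_1^\infty\Bigl(\frac{\Var(T_tu^*)}{t}\Bigr)^{1/3}\diff t=\infty .
\end{equation}
In particular, $\limsup_{t\to\infty}t^2(\log t)^{3+\varepsilon}\,\Var(T_tu^*)=\infty$ for every $\varepsilon>0$. The exponent $2$ is optimal: for the closure associated with $\sine_2$,
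\begin{equation}\label{e:sine}
\lim_{t\to\infty}t^2\,\Var(T_tu^*)=\frac{|\hat u(0)|^2+|\hat u(1)|^2}{8\pi^4}.
\end{equation}
\end{thm}

In this sense no irreducible stationary system on the line relaxes with a better exponent than (DBM) at $\beta=2$. The new assertion is \eqref{e:rate}, while \eqref{e:sine} follows from a known covariance formula.

Next we answer the question in the concluding remark of \cite{Suz24}, where only constant intensity is assumed. A gap for the unlabelled system turns out to force a gap for a labelled one.

\begin{thm}\label{t:3}
Let $\mu$ be closable with constant intensity $\rho$ on $\R$, and let $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda\Var(U)\le\E(U)$ for all $U\in\F_0$.
\item[(b)] There are measurable functions $\cdots\le X_{-1}\le X_0\le X_1\le\cdots$ on $\Conf$ with $\gamma=\sum_{n\in\Z}\delta_{X_n(\gamma)}$ a.s., such that
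\begin{equation}\label{e:lab}
2\lambda\Var(\Phi(X))\le\EE\sum_n|\partial_n\Phi(X)|^2
\end{equation}
for all $\mathcal C_b^\infty$ functions $\Phi$ of finitely many coordinates.
\end{enumerate}
In that case $\mu$ is a perturbed lattice: $\sup_n\EE|X_n-n/\rho|^2<\infty$.
\end{thm}

\begin{thm}\label{t:4}
For every $d\ge2$ there is a closable, stationary, simple point process on $\R^d$ whose closure has a spectral gap.
\end{thm}

The case $d=2$ of Theorem~\ref{t:4} is already contained in \cite{Suz26}. Our construction uses no complex structure, and we know of no earlier example for $d\ge3$.

Several ideas below come from elsewhere. Our test function is a version of the twist of Lieb, Schultz and Mattis \cite{LSM61}. That bounded fluctuations on the line produce a periodic phase is due to Aizenman, Goldstein and Lebowitz \cite{AGL01}, and Step~1 of Section~\ref{s:2} is a version of this which keeps track of the energy. Comparing the energy of a density mode with the structure factor goes back to Feynman \cite{Fey54}; see also \cite[\S1.3]{Suz26}. The random flows in Section~\ref{s:4} are modelled on the toric code \cite{Kit03}, and the coupling there is in the spirit of disagreement percolation \cite{BM94}.

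\section{Proof of Theorem~\ref{t:1}}

We use the following standard properties of the closure. It is a Dirichlet form, and every closed extension agrees with it on $\F_0$. The gradient extends to a closed operator from $\F_0$ to $L^2(\diff\gamma(x)\diff\mu(\gamma))$, which satisfies the chain rule and, for bounded functions, the Leibniz rule. By truncation, $u^*\in\F_0$ and $\nabla_xu^*=u'(x)$ whenever $u\in\D$ and $u^*\in L^2(\mu)$. Complex-valued functions are treated through their real and imaginary parts.

A \emph{step} is a function $\psi:\R\to\R$ with $\psi'\in\D$, $\psi(-\infty)=0$ and $\psi(+\infty)=1$. Its \emph{twist} is
\[
\Theta_\psi(\gamma)=\prod_{x\in\gamma}e^{2\pi\ii\psi(x)},
\]
where only finitely many factors differ from $1$. For closable $\mu$ we have
\begin{equation}\label{e:twist}
\Theta_\psi\in\F_0,\qquad\nabla_x\Theta_\psi=2\pi\ii\,\psi'(x)\Theta_\psi .
\end{equation}
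This is verified at the end of the section. Fix an even probability density $\varphi\in\D$, and put $\varphi_L=L^{-1}\varphi(\cdot/L)$, $\psi_L=\psi*\varphi_L$ and $\Theta_L=\Theta_{\psi_L}$. Then $\psi_L$ is a step, and $\psi_L-\psi\in\D$ has integral zero. For constant intensity $\rho$, Young's inequality gives
\begin{equation}\label{e:energy}
\E(\Theta_L)=2\pi^2\rho\int|\psi'*\varphi_L|^2\diff x\le C/L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:1}]
\emph{Step 1: the twist equidistributes.} We show that, for every step $\psi$,
\begin{equation}\label{e:equi}
\lim_{L\to\infty}\EE\,\Theta_L^k=0,\qquad k\in\Z\setminus\{0\}.
\end{equation}
Let $\mathcal I$ be the $\sigma$-field of translation invariant events, and let $\varrho=\EE[\gamma([0,1))\mid\mathcal I]$. On the invariant event $\{\varrho=0\}$ the configuration is a.s.\ empty, so $\varrho>0$ a.s.

For $a\in\R$ the function $g=\psi(\cdot+a)-\psi$ lies in $\D$ and has integral $a$. We have
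\[
S_a\Theta_L=\Theta_L\exp\bigl(2\pi\ii(g*\varphi_L)^*\bigr),\qquad
(g*\varphi_L)^*=\int\varphi_L(b)S_{-b}g^*\diff b\longrightarrow a\varrho\quad\text{in }L^1(\mu)
\]
by the mean ergodic theorem. Since $m_L:=\EE[\Theta_L^k\mid\mathcal I]$ equals $\EE[S_a\Theta_L^k\mid\mathcal I]$, it follows that
\[
\EE\bigl[|m_L|\,|1-e^{2\pi\ii ka\varrho}|\bigr]\to0 .
\]
Integrate over $a\in[0,1]$. As $\int_0^1|1-e^{2\pi\ii ka\varrho}|\diff a>0$ a.s., we find that $m_L\to0$ in probability. Together with $|m_L|\le1$, this proves \eqref{e:equi}.

\emph{Step 2: the bottom of the spectrum.} By \eqref{e:equi}, the law of $\Theta_L$ tends to the uniform law on the unit circle. Let $\chi$ be a smooth function from the circle to $[-1,1]$, and put $U_L=\chi(\Theta_L)\in\F_0$. Then $\E(U_L)\to0$ by \eqref{e:energy}. On the other hand, $\Var(U_L)$ tends to the variance of $\chi$ under the uniform law, which can be made arbitrarily close to $1$. Hence the infimum in the theorem is zero. The spectral theorem gives $\Var(T_tU_L)\ge\Var(U_L)-2t\E(U_L)$, so $\sup_{|U|\le1}\Var(T_tU)=1$.

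For each $N$, the functions $\Theta_L,\dots,\Theta_L^N$ are asymptotically orthonormal and their energies tend to zero. By the min--max principle, $0$ is in the essential spectrum.

\emph{Step 3: factorisation at large distances.} From now on $(\E,\F)=(\E,\F_0)$ is irreducible. Then $\mu$ is ergodic. Indeed, for $U\in\cyl$ we have $\E(S_aU,S_bU)=0$ when $|a-b|$ is large, so $L^{-1}\int_0^LS_aU\diff a$ has energy $O(1/L)$. Its limit $\EE[U\mid\mathcal I]$ has zero energy and is therefore constant.

Let $U,V,W\in L^\infty(\mu)$, and put $U_s=T_sU$, $V_s=T_sV$, $W_s=T_{1-s}W$. For $0<s<1$ the Leibniz rule gives
\begin{align*}
\frac{\diff}{\diff s}\EE[W_sU_sS_aV_s]
&=\E(W_s,U_sS_aV_s)-\E(U_s,W_sS_aV_s)-\E(S_aV_s,W_sU_s)\\
&=-\EE[W_s\Gamma(U_s,S_aV_s)] .
\end{align*}
Integrating in $s$ and taking the supremum over $|W|\le1$, we obtain
\[
\EE\bigl|T_1(US_aV)-U_1S_aV_1\bigr|\le\int_0^1\EE|\Gamma(U_s,S_aV_s)|\diff s .
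\]
The integrand is at most $\E(U_s)+\E(V_s)$, which is integrable in $s$. It tends to $0$ as $a\to\infty$, as one sees by approximating $U_s,V_s$ in $\F_0$ by cylinder functions. The functions on the left are uniformly bounded, and hence
\begin{equation}\label{e:fact}
\lim_{a\to\infty}\|T_1(US_aV)-U_1S_aV_1\|=0 .
\end{equation}

\emph{Step 4: the spectrum is additive.} Let $\lambda,\lambda'\in\spec A$ and $\varepsilon>0$. Choose bounded $U,V$ of norm $1$ such that $Q=U_1-e^{-\lambda}U$ and $Q'=V_1-e^{-\lambda'}V$ have norm at most $\varepsilon$. Then
\[
U_1S_aV_1-e^{-\lambda-\lambda'}US_aV=QS_aV_1+e^{-\lambda}US_aQ' .
\]
By ergodicity, for bounded $F,G$ the Ces\`aro mean in $a$ of $\|FS_aG\|^2$ tends to $\|F\|^2\|G\|^2$. So the mean of $\|US_aV\|^2$ tends to $1$. By \eqref{e:fact}, the mean of $\|(T_1-e^{-\lambda-\lambda'})(US_aV)\|^2$ has upper limit at most $4\varepsilon^2$. As $\varepsilon$ is arbitrary, $\lambda+\lambda'\in\spec A$.

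The eigenvalue $0$ is simple and lies in the essential spectrum, so it is not isolated. A closed additive subset of $[0,\infty)$ with arbitrarily small positive elements is all of $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of \eqref{e:twist}]
The function $g=e^{2\pi\ii\psi}-1$ is smooth with compact support. Take $v\in\D$ equal to $1$ on this support, and let $w=v^2$, so that $(w')^2\le Cw$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Then $\chi_m=\chi(w^*/m)$ tends to $1$ pointwise, and $\Gamma(\chi_m)\le C/m$.

Where $\chi_m\neq0$, at most $m$ points lie in the support of $g$. On this set, by Newton's identities, $\Theta_\psi=\prod_{x\in\gamma}(1+g(x))$ is a fixed polynomial in $g^*,(g^2)^*,\dots,(g^m)^*$, and these statistics are bounded there. So the real and imaginary parts of $\chi_m\Theta_\psi$ are cylinder functions. Finally, $\chi_m\Theta_\psi\to\Theta_\psi$ and
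\[
\nabla_x(\chi_m\Theta_\psi)=2\pi\ii\psi'(x)\chi_m\Theta_\psi+\Theta_\psi\nabla_x\chi_m\longrightarrow2\pi\ii\psi'(x)\Theta_\psi
\]
in the respective $L^2$-spaces.
\end{proof}

\section{Proof of Theorem~\ref{t:2}}\label{s:2}

\begin{proof}[Proof of \eqref{e:rate}]
Normalise $\int u\diff x=1$, and put $U=u^*-\rho$ and $v(t)=\Var(T_tu^*)=\|T_tU\|^2$. By Stone's theorem, $S_a=\int e^{2\pi\ii ak}P(\diff k)$ for a projection-valued measure $P$. It commutes with $A$ by translation invariance. Let $\nu$ be the finite measure $\nu(I)=\|P(I)U\|^2$.

\emph{Step 1: irreducibility forces fluctuations.} We claim that
\begin{equation}\label{e:div}
\int_{\R\setminus\{0\}}k^{-2}\,\nu(\diff k)=\infty .
\end{equation}
Let $\psi$ be the step with $\psi'=u$. Then $\psi_L-\psi_M=u*g$, where $g\in\D$ is the odd function with $g'=\varphi_L-\varphi_M$. Thus $(\psi_L-\psi_M)^*=\int g(a)S_{-a}U\diff a$, and
\[
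\|\Theta_L-\Theta_M\|^2\le4\pi^2\|(\psi_L-\psi_M)^*\|^2=\int_{\R\setminus\{0\}}\frac{|\hat\varphi(Lk)-\hat\varphi(Mk)|^2}{k^2}\,\nu(\diff k).
\]
If \eqref{e:div} fails, the right side tends to $0$ as $L,M\to\infty$, by dominated convergence. By \eqref{e:energy}, $\Theta_L$ then converges in $\F_0$ to a function of zero energy and modulus $1$. Its mean is zero by \eqref{e:equi}, so it is not constant. This contradicts irreducibility.

\emph{Step 2: one frequency band.} For $j\ge0$ let
\[
I_j=\{2^{-j-1}<|k|\le2^{-j}\},\qquad U_j=P(I_j)U,\qquad a_j=4^j\|U_j\|^2,\qquad t_j=2^ja_j .
\]
By \eqref{e:div}, $\sum_ja_j=\infty$. The measure $I\mapsto\E(P(I)U)=\|P(I)A^{1/2}U\|^2$ has Fourier transform
\[
\E(U,S_aU)=\frac\rho2\int u'(x)u'(x+a)\diff x ,
\]
so it equals $2\pi^2\rho k^2|\hat u(k)|^2\diff k$. In particular $\E(U_j)\le K8^{-j}$ for a constant $K$. If $a_j>0$ and $t\le t_j$, Jensen's inequality for the spectral measure of $A$ yields
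\begin{equation}\label{e:band}
v(t)\ge\|T_tU_j\|^2\ge\|U_j\|^2\exp\Bigl(-\frac{2t\E(U_j)}{\|U_j\|^2}\Bigr)\ge e^{-2K}4^{-j}a_j=e^{-2K}\frac{a_j^3}{t_j^2}.
\end{equation}

\emph{Step 3: summation.} For $m\ge1$ let $J_m=\{j:2^m\le t_j<2^{m+1}\}$. Suppose that $J_m$ is non-empty, with least element $j$. Then
\[
\sum_{i\in J_m}a_i\le\sum_{i\ge j}2^{m+1-i}=2^{m+2-j}\le4a_j .
\]
By \eqref{e:band}, with $c>0$ depending only on $K$,
\[
\int_{2^{m-1}}^{2^m}\Bigl(\frac{v(t)}t\Bigr)^{1/3}\diff t\ge2^{m-1}\Bigl(\frac{e^{-2K}a_j^3}{4^{m+1}2^m}\Bigr)^{1/3}\ge c\sum_{i\in J_m}a_i .
\]
An index $i$ that belongs to no $J_m$ satisfies $a_i<2^{1-i}$, so such indices contribute a finite amount to $\sum_ia_i$. Summing over $m$ proves \eqref{e:rate}. A bound $v(t)=O(t^{-2}(\log t)^{-3-\varepsilon})$ would make the integral finite, which gives the assertion on the upper limit.
\end{proof}

\begin{proof}[Proof of \eqref{e:sine}]
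For $\sine_2$ with unit intensity, the closure is Osada's Dirichlet form, because polynomials in linear statistics are a core for the latter \cite{OT14}. Its equilibrium process is determinantal with the extended sine kernel \cite[Thm.~2.2]{OT16}. The resulting covariance formula (see \cite{Spo87} and \cite[Prop.~2.4]{OS26}), taken at time $2t$, reads
\[
\Var(T_tu^*)=\int_{|p|\le1/2}\int_{|q|>1/2}|\hat u(q-p)|^2e^{-4\pi^2t(q^2-p^2)}\diff q\diff p .
\]
For each choice of the signs of $p$ and $q$, substitute $|p|=\frac12-\frac at$ and $|q|=\frac12+\frac bt$. Then $t(q^2-p^2)=(a+b)(1+\frac{b-a}t)$ is at least $(a+b)/2$ and tends to $a+b$. The difference $q-p$ tends to $0$ for two choices of signs and to $\pm1$ for the other two. By dominated convergence, $t^2\Var(T_tu^*)\to2(|\hat u(0)|^2+|\hat u(1)|^2)/(4\pi^2)^2$.
\end{proof}

\section{Proof of Theorem~\ref{t:3}}

\begin{proof}[Proof that (b) implies (a)]
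Let $U\in\cyl$ and apply \eqref{e:lab} to $\Phi_N(X)=U(\sum_{|n|\le N}\delta_{X_n})$. Almost surely, $\Phi_N(X)=U$ and $|\nabla\Phi_N(X)|^2=\Gamma(U)$ for large $N$. Also $|\nabla\Phi_N(X)|^2\le C\gamma(K)$ for a compact set $K$. Dominated convergence gives (a) on $\cyl$, and hence on $\F_0$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
\emph{Step 1: choice of labels.} Applying (a) to truncations of $u^*$, we find that $u^*\in L^2(\mu)$ and
\begin{equation}\label{e:lin}
2\lambda\Var(u^*)\le\rho\int|u'|^2\diff x,\qquad u\in\D .
\end{equation}
If $u\ge0$ is a non-zero bump in $(0,\infty)$ or in $(-\infty,0)$, then $u(\cdot/L)^*$ has mean of order $L$ and variance $O(1/L)$. So $\gamma$ a.s.\ has infinitely many points in both half-lines. It therefore has a non-decreasing enumeration $x=(x_n)_{n\in\Z}$, unique up to a shift of the index.

For a step $\psi$ define the finite sum
\[
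h_\psi(x)=\sum_{n\in\Z}\bigl(\psi(x_n)-\mathbf 1_{\{n>0\}}\bigr).
\]
Then $e^{2\pi\ii h_\psi}=\Theta_\psi$, and $h_\chi-h_\psi=(\chi-\psi)^*$ for any other step $\chi$. Replacing $(x_n)$ by $(x_{n+1})$ increases $h_\psi$ by $1$.

Fix $\psi$. The statistics $(\psi_L-\psi)^*$ have mean zero, and $\psi_L'\to0$ in $L^2(\R)$. By \eqref{e:lin} they converge in $\F_0$ to some $Z$ with $\nabla_xZ=-\psi'(x)$. By \eqref{e:twist}, $\Theta_\psi e^{2\pi\ii Z}$ has zero gradient. By (a) it equals a constant $e^{2\pi\ii c}$. So a.s.\ exactly one enumeration $X$ satisfies $h_\psi(X)=c-Z$, and it is measurable. For every step $\chi$,
\begin{equation}\label{e:height}
h_\chi(X)=c-Z+(\chi-\psi)^*\in\F_0,\qquad\nabla_xh_\chi(X)=\chi'(x).
\end{equation}

\emph{Step 2: the labelled inequality.} Fix $\delta,\varepsilon,R>0$. Let $\chi$ be the step with $\chi'=\varphi_\delta$, and put $N(y)=-h_{\chi(\cdot-y)}(X)$. Then
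\[
N'(y)=\sum_i\varphi_\delta(X_i-y),\qquad\nabla_xN(y)=-\varphi_\delta(x-y),
\]
the latter by \eqref{e:height}. For $y\notin\gamma$, $N(y)$ tends to $\max\{n:X_n\le y\}$ as $\delta\to0$.

Take a smooth $\kappa$ with $\kappa=0$ on $(-\infty,-1]$, $\kappa=1$ on $[0,\infty)$ and $0\le\kappa'\le1+\varepsilon$. Put
\[
Y_n=R-\int_{-R}^R\kappa(N(y)-n)\diff y .
\]
The Riemann sums of this integral converge together with their gradients, by dominated convergence. So $Y_n\in\F_0$, and its gradient at the point $X_i$ is
\[
M_{ni}=\int_{-R}^R\kappa'(N(y)-n)\varphi_\delta(X_i-y)\diff y\ge0 .
\]
The row sums satisfy $\sum_iM_{ni}\le\int\kappa'(N-n)N'\diff y\le1$. The column sums satisfy $\sum_nM_{ni}\le1+\varepsilon$, because for each $s$ at most one of the numbers $\kappa'(s-n)$ is non-zero. Schur's test gives $\Gamma(\Phi(Y))\le(1+\varepsilon)|\nabla\Phi(Y)|^2$, and so
\[
2\lambda\Var(\Phi(Y))\le(1+\varepsilon)\,\EE|\nabla\Phi(Y)|^2 .
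\]
As $\delta\to0$, $Y_n$ tends to $(X_n\wedge R)\vee(-R)$. Letting $\delta\to0$, $R\to\infty$ and $\varepsilon\to0$ in this order, we obtain \eqref{e:lab}.
\end{proof}

\begin{proof}[Proof of the last assertion]
By \eqref{e:lab} and truncation, $X_n\in L^2(\mu)$ and $\Var(X_n)\le1/(2\lambda)$. The means $b_n=\EE X_n$ are non-decreasing. By Chebyshev's inequality and constant intensity, the number of $n$ with $b_n$ in a given unit interval is uniformly bounded. Hence, uniformly in $y$,
\[
\sum_n\bigl|\mu(X_n\le y)-\mathbf 1_{\{b_n\le y\}}\bigr|\le\sum_n\min\Bigl\{1,\frac1{2\lambda(b_n-y)^2}\Bigr\}\le C .
\]
So $\#\{n:y<b_n\le z\}=\rho(z-y)+O(1)$ uniformly in $y\le z$. This gives $b_n=n/\rho+O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{t:4}}\label{s:4}

We work on the torus $\T_n=\R^d/n\Z^d$, with estimates uniform in $n$. We take a random tessellation, round the volumes of its cells to integers by means of a random flow, put that many points in each cell, and add independent noise.

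Let $R\ge d$ be an integer and $0<r<\frac12$. A finite subset of $\T_n$ is \emph{admissible} if its points are at mutual distance at least $r$ and it meets every open ball $B(y,R)$. Let $\eta$ be a Poisson process of unit intensity on $\T_n$, with independent uniform marks in $[0,1]$, conditioned to be admissible. For $x\in\T_n$, replace the part of $\eta$ in $B(x,1)$ by an independent marked Poisson sample. Call the result $\eta^x$ if it is admissible, and put $\eta^x=\eta$ otherwise. The following lemma is proved at the end of the section.

\begin{lem}\label{l:skel}
There are $R$, $r$ and $C$, depending only on $d$, such that for all large multiples $n$ of $6R$ and all bounded measurable $G$,
\[
\Var(G(\eta))\le C\int_{\T_n}\EE\bigl(G(\eta^x)-G(\eta)\bigr)^2\diff x .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:4}]
Fix $R$ and $r$ as in the lemma. No constant below depends on $n$.

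\emph{Step 1: rounding the volumes.} Let $\pr(x)$ be the point of $\eta$ nearest to $x$, with ties broken by the lexicographic order of the displacements. The cell $V_p=\pr^{-1}(p)$ satisfies $B(p,r/2)\subset V_p\subset B(p,R)$. Join distinct $p,q\in\eta$ by an edge if $|p-q|\le3R$. The degrees of this graph are bounded by a constant $D$. Fix a positive integer $k$ such that $\rho_0=k^d$ satisfies $\rho_0|B(0,r/2)|\ge D+1$.

A \emph{flow} is an antisymmetric function $J$ on oriented edges with values in $\R/\Z$. Put $\dv J(p)=\sum_qJ(p,q)$. We call $J$ \emph{balanced} if $\dv J(p)=\rho_0|V_p|$ modulo $1$ for all $p$. To construct such a flow, let $[x]\in k^{-1}\Z^d$ be obtained by rounding down the coordinates of $x$, and put
\[
w(p,q)=\rho_0\bigl|\{x\in V_p:[x]\in V_q\}\bigr|,\qquad J^0(p,q)=w(p,q)-w(q,p)\mod1 .
\]
Here $w(p,q)=0$ unless $|p-q|\le3R$. The sum of $w(p,q)$ over all $q\in\eta$ is $\rho_0|V_p|$, and that of $w(q,p)$ is the number of grid points in $V_p$. Thus $J^0$ is balanced.

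Let $H_p$ be the compact group of divergence-free flows supported on edges with both ends in $B(p,5R)$, and let $H=\sum_pH_p$. Use the mark of $p$ to sample $\theta_p$ from the Haar measure of $H_p$, by a rule that depends only on the positions of the points in $B(p,5R)$. Given all positions,
\[
J=J^0+\sum_{p\in\eta}\theta_p
\]
is uniformly distributed on $J^0+H$. Lift $J$ to the real antisymmetric function $\tilde J$ with $\tilde J(p,q)\in[0,1)$ when $q-p$ is lexicographically positive. Define
\[
N_p=\rho_0|V_p|-\dv\tilde J(p),\qquad Y=Y(\eta)=\sum_{p\in\eta}N_p\delta_p .
\]
Each $N_p$ is an integer, and $1\le N_p\le\rho_0|B(0,R)|+D$. With $\Lambda=12R$, the configuration $Y$ has the following properties.
\begin{enumerate}
\item[(Y1)] Every ball of radius $R$ contains a point of $Y$, and every ball of radius $\Lambda$ contains at most $M$ points, for a constant $M$.
\item[(Y2)] $Y(\eta)$ and $Y(\eta^x)$ agree outside $B(x,\Lambda)$ and have the same number of points inside it.
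\end{enumerate}
Property (Y2) holds because $N_p$ depends only on the marked configuration in $B(p,10R)$, and the total mass of $Y$ is always $\rho_0n^d$.

\emph{Step 2: the grid is locally invisible.} We show that for large $n$:
\begin{enumerate}
\item[(Y3)] For every $a$, the restrictions of $Y$ and $\tau_aY$ to $B(0,n/4)$ have the same law.
\end{enumerate}
The law of $\eta$ is translation invariant. So $\tau_aY$ is distributed as the outcome of Step~1 with a shifted grid, that is, with $J^0$ replaced by another balanced flow $J^1$ determined by the positions. The flow $J^1-J^0$ is divergence-free. It therefore suffices to show that every divergence-free flow is congruent, modulo $H$, to one that vanishes on all edges with an end in $B(0,n/4)$.

Cutting a path in $\T_n$ into pieces of length at most $R$ and applying $\pr$ to the endpoints gives a walk in the graph. In particular, the graph is connected. The $d$ coordinate circles through $(n/2,\dots,n/2)$ give closed walks $C_1,\dots,C_d$ with a common base point. Because $d\ge2$, these walks stay at distance at least $n/2-R$ from the origin.

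Regard closed walks as integer-valued antisymmetric functions on edges. Using a spanning tree, every divergence-free flow is a sum of terms $sC$, where $s\in\R/\Z$ and $C$ is a closed walk from the base point. After appending multiples of $C_1,\dots,C_d$, we may assume that the polygon traced by $C$ is contractible in $\T_n$. It remains to show that $sC\in H$ in this case.

Fill the polygon by a continuous image of a disc. Triangulate the disc so that the vertices of $C$ are among the boundary vertices and the image of each triangle has diameter at most $R$. Apply $\pr$ to all vertices. This writes $C$ as a sum of closed walks of two kinds: the images of the triangles, and walks formed by an edge of $C$ and the reversed image of its subdivision. Each of these lies in $B(p,5R)$ for some $p\in\eta$. Hence $sC\in H$, which proves (Y3).

\emph{Step 3: the Poincar\'e inequality on the torus.} Write $Y=\sum_i\delta_{y_i}$ and let $\gamma_n=\sum_i\delta_{y_i+\zeta_i}$ on $\T_n$, where the $\zeta_i$ are independent with density $f(\zeta)=2^{-d}e^{-|\zeta|_1}$. Fix $U\in\cyl$. For large $n$ we regard it as a function of configurations on $\T_n$, and write $\nabla_iU$ for its derivative in the $i$-th point.

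Products of two-sided exponential laws satisfy the Poincar\'e inequality with constant $4$, so
\[
\EE\,\Var(U(\gamma_n)\mid\eta)\le4\,\EE\,\Gamma(U)(\gamma_n).
\]
Put $G(\eta)=\EE[U(\gamma_n)\mid\eta]$. Fix $\eta$, $x$ and $\eta^x$, and let $I_x=\{i:y_i\in B(x,\Lambda)\}$. By (Y1), $|I_x|\le M$. By (Y2), $Y(\eta^x)=\sum_i\delta_{y_i+v_i}$, where $|v_i|\le2\Lambda$ and $v_i=0$ for $i\notin I_x$. Interpolate linearly, apply the Cauchy--Schwarz inequality, and use $f(\zeta-v)\le e^{|v|_1}f(\zeta)$. This gives
\begin{align*}
\bigl(G(\eta^x)-G(\eta)\bigr)^2
&\le4\Lambda^2M\int_0^1\EE_\zeta\sum_{i\in I_x}|\nabla_iU(y+sv+\zeta)|^2\diff s\\
&\le4\Lambda^2Me^{2\sqrt d\Lambda M}\,\EE_\zeta\sum_{i\in I_x}|\nabla_iU(y+\zeta)|^2 .
\end{align*}
Each $i$ belongs to $I_x$ for a set of $x$ of volume $|B(0,\Lambda)|$. By Lemma~\ref{l:skel} and the law of total variance,
\begin{equation}\label{e:PI}
\Var(U(\gamma_n))\le C\,\EE\,\Gamma(U)(\gamma_n),
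\end{equation}
with $C$ independent of $n$ and $U$.

\emph{Step 4: infinite volume.} View $Y$ and $\gamma_n$ as configurations in $[-n/2,n/2)^d$. By (Y1), a subsequence of the $Y$ converges in law to a non-empty process $Y_\infty$ with a uniformly bounded number of points per unit ball. It is translation invariant by (Y3). Let $\mu$ be the law of $Y_\infty$ after independent displacements with density $f$. Then $\mu$ is stationary and simple.

The expected number of points that start at distance more than $s$ from the origin and land in a fixed compact set $K$ is $O(e^{-cs})$, uniformly in $n$. Hence $\gamma_n$ converges in law to $\mu$ along the subsequence. Given $Y$, the count $\gamma_n(K)$ is a sum of independent Bernoulli variables with bounded total mean. Its second moment is thus uniformly bounded, and the same holds under $\mu$. The functions $U$ and $\Gamma(U)$ are vaguely continuous, and $\Gamma(U)\le C_U\gamma(K)$ for a suitable $K$. So \eqref{e:PI} passes to the limit, and $\Var(U)\le2C\E(U)$ on $\cyl$.

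\emph{Step 5: closability.} Let $b$ be a smooth compactly supported vector field, and put $\nabla_bU=\sum_{x\in\gamma}b(x)\cdot\nabla_xU$. Write $x_i=y_i+\zeta_i$ for the points of $\gamma$. Integration by parts in each $\zeta_i$ gives, for $U,W\in\cyl$,
\[
\EE[W\nabla_bU]=-\EE[U(\nabla_bW+W\Xi)],\qquad
\Xi=\sum_i\bigl(\nabla\cdot b(x_i)+b(x_i)\cdot\nabla\log f(\zeta_i)\bigr).
\]
Both $|\Xi|$ and $|\nabla_bW|$ are bounded by a multiple of $\gamma(\operatorname{supp}b)\in L^2$. So if $U_m\to0$ in $L^2(\mu)$ and $\nabla U_m$ converges in $L^2(\diff\gamma\diff\mu)$, the limit is orthogonal to all fields $W(\gamma)b(x)$. These fields span a dense subspace, so the limit is zero. Thus $\mu$ is closable, and the inequality of Step~4 extends to $\F_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:skel}]
Let \emph{rings} $(x,t)$ form a Poisson process of unit intensity on $\T_n\times[0,\infty)$. Each ring carries a \emph{proposal}, an independent marked Poisson sample in its ball $B(x,1)$. At time $t$ the proposal replaces the content of the ball, provided that the result is admissible. This jump process is reversible for the law of $\eta$, with Dirichlet form $\frac12\int\EE(G(\eta^x)-G(\eta))^2\diff x$. We run two copies from arbitrary admissible states, with the same rings and proposals.

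\emph{Good boxes.} A cube of the grid $6\Z^d$ is \emph{lucky at the integer time $j$} if it contains exactly one ring during $[j,j+2]$, and this ring occurs before time $j+1$, lies within distance $1$ of the centre, and has a non-empty proposal. This has a positive probability depending only on $d$. For fixed $j$, different cubes are independent.

Put $\ell=6R$. Divide space-time into boxes $Q\times[m\ell,(m+1)\ell)$, where $Q$ is a cube of the grid $\ell\Z^d$. Let $Q^3$ and $Q^5$ be the concentric cubes of sides $3\ell$ and $5\ell$. A box with $m\ge2$ is \emph{good} if the following hold, and \emph{bad} otherwise.
\begin{enumerate}
\item[(i)] Every ring in $Q^5\times[(m-2)\ell,(m+1)\ell]$ proposes points at distance at least $r$ from each other and from the boundary of its ball.
\item[(ii)] For all $y\in Q^3$ and all integers $j\in[(m-1)\ell-1,(m+1)\ell-2]$, the ball $B(y,R)$ contains a cube that is lucky at time $j$.
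\item[(iii)] The balls of the rings with times in $[(m-1)\ell,m\ell)$ cover $Q$.
\end{enumerate}
By union bounds, (ii) fails with probability at most $CR^{d+1}e^{-cR^d}$, and (iii) with probability at most $CR^de^{-cR}$. For fixed $R$, the probability that (i) fails tends to zero with $r$. Choosing first $R$ and then $r$, we can make a box bad with probability at most any given $\delta>0$. Boxes whose indices are at mutual $\ell^\infty$-distance at least $5$ are independent.

\emph{The copies agree in a good box.} Consider the ring $(z,s)$ of a lucky cube in (ii), and either copy. If $B(z,1)$ is empty before time $s$, the proposal only adds points and is accepted by (i). So in all cases $B(z,1)$ is occupied just after time $s$. The ball of no other ring meets $B(z,1)$ during $[s,j+2]$.

Now take a ring $(x,t)$ whose ball meets $Q$, with $t\in[(m-1)\ell,(m+1)\ell]$. Its proposal respects the separation constraint by (i). A ball $B(y,R)$ that meets $B(x,1)$ has $y\in Q^3$. By (ii), applied with $t\in[j+1,j+2]$, it contains a point of the current configuration outside $B(x,1)$. Hence the proposal is accepted in both copies. By (iii), the copies agree in $Q$ throughout $[m\ell,(m+1)\ell)$.

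\emph{Disagreements die out.} A disagreement can be created only by a ring $(x,s)$ that is accepted in exactly one copy. Acceptance depends only on the proposal and on the configuration in $B(x,2R+1)$. So just before time $s$ there was a disagreement within distance $2R+2\le\ell$ of the new one. Any disagreement at time $t\ge2\ell$ can therefore be traced back to time $0$ through boxes that are adjacent in the $\ell^\infty$ sense. This yields a self-avoiding path of $N=\lfloor t/\ell\rfloor-1$ bad boxes, starting in the layer that contains time $t$.

Any self-avoiding path of $N$ boxes contains at least $N/9^{d+1}$ independent ones. For small $\delta$, the copies thus differ at time $t$ with probability at most
\[
(n/\ell)^d\bigl(3^{d+1}\delta^{1/9^{d+1}}\bigr)^N\le(n/\ell)^de^{-N}.
\]
Consequently the semigroup $\mathsf P_t$ of the jump process satisfies $\Var(\mathsf P_tG)\le C_{n,G}\,e^{-2t/\ell}$ for bounded $G$. By the spectral theorem, the spectral measure of $G-\EE G$ is supported in $[1/\ell,\infty)$. This is the asserted inequality, with $C=\ell/2$.
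\end{proof}

\section{Concluding remarks}

\begin{rem}[constant intensity \& stationarity]
The situation of Theorem~\ref{t:3} does occur. Take the points $n+\omega_n+\zeta_n$, $n\in\Z$, with all variables independent, $\omega_n$ uniform on $[0,1]$ and $\zeta_n$ two-sided exponential. This process has constant intensity $1$, and it is closable by Step~5 of Section~\ref{s:4}. The sequence satisfies \eqref{e:lab} for some $\lambda>0$ by tensorisation. The proof that (b) implies (a) does not use the ordering, so the closure has a spectral gap.

Now translate this process by an independent uniform variable in $[0,1]$. The result is stationary and closable. It still satisfies \eqref{e:lin}, because the conditional mean of $u^*$ does not depend on the shift. Yet it has no gap, by Theorem~\ref{t:1}. So Theorem~\ref{t:1} cannot be obtained by testing with linear statistics.
\end{rem}

\begin{rem}[the logarithmic factor]
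Theorem~\ref{t:2} determines the optimal power of $t$. We do not know whether its logarithmic factor can be improved.
\end{rem}

\begin{thebibliography}{AGL01}

\bibitem[AGL01]{AGL01} M.~Aizenman, S.~Goldstein and J.~L.~Lebowitz. Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. \emph{J. Stat. Phys.} 103 (2001), 601--618.

\bibitem[AS26a]{AS26a} T.~Assiotis and K.~Suzuki. Collision and non-collision for diffusions on configuration space. arXiv:2607.22333.

\bibitem[AS26b]{AS26b} T.~Assiotis and K.~Suzuki. Sine beta is tail trivial. arXiv:2610.10849.

\bibitem[BM94]{BM94} J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Ann. Probab.} 22 (1994), 749--763.

\bibitem[Cha26]{Cha26} D.~Chafa\"i. An optimal Poincar\'e inequality for the complex Ginibre log-gas. arXiv:2608.19358.

\bibitem[Dys62]{Dys62} F.~J.~Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962), 1191--1198.

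\bibitem[Fey54]{Fey54} R.~P.~Feynman. Atomic theory of the two-fluid model of liquid helium. \emph{Phys. Rev.} 94 (1954), 262--277.

\bibitem[Kit03]{Kit03} A.~Yu.~Kitaev. Fault-tolerant quantum computation by anyons. \emph{Ann. Physics} 303 (2003), 2--30.

\bibitem[LSM61]{LSM61} E.~Lieb, T.~Schultz and D.~Mattis. Two soluble models of an antiferromagnetic chain. \emph{Ann. Physics} 16 (1961), 407--466.

\bibitem[Osa96]{Osa96} H.~Osada. Dirichlet form approach to infinite-dimensional Wiener processes with singular interactions. \emph{Comm. Math. Phys.} 176 (1996), 117--131.

\bibitem[Osa12]{Osa12} H.~Osada. Infinite-dimensional stochastic differential equations related to random matrices. \emph{Probab. Theory Related Fields} 153 (2012), 471--509.

\bibitem[OO23]{OO23} H.~Osada and S.~Osada. Ergodicity of unlabeled dynamics of Dyson's model in infinite dimensions. arXiv:2203.15036.

\bibitem[OS26]{OS26} H.~Osada and K.~Suzuki. The singular Gaussian scaling limit for a tagged particle in the infinite-dimensional Dyson model at $\beta=2$. arXiv:2611.08365.

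\bibitem[OT14]{OT14} H.~Osada and H.~Tanemura. Cores of Dirichlet forms related to random matrix theory. \emph{Proc. Japan Acad. Ser. A} 90 (2014), 145--150.

\bibitem[OT16]{OT16} H.~Osada and H.~Tanemura. Strong Markov property of determinantal processes with extended kernels. \emph{Stochastic Process. Appl.} 126 (2016), 186--208.

\bibitem[Spo87]{Spo87} H.~Spohn. Tracer dynamics in Dyson's model of interacting Brownian particles. \emph{J. Stat. Phys.} 47 (1987), 669--679.

\bibitem[Suz22]{Suz22} K.~Suzuki. On the ergodicity of interacting particle systems under number rigidity. arXiv:2203.15750.

\bibitem[Suz24]{Suz24} K.~Suzuki. The infinite Dyson Brownian motion with $\beta=2$ does not have a spectral gap. arXiv:2408.10131.

\bibitem[Suz26]{Suz26} K.~Suzuki. Spectral gap for unlabelled Ginibre interacting Brownian motion. arXiv:2608.17437.

\end{thebibliography}
\end{document}
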